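\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm,braket,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dens}{D}
\newcommand{\eye}{\mathbbm{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Reliability functions in trace norm\\ for state merging and state splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error exponents known to be optimal for quantum state merging refer to the fidelity, and they fix the exponent of the trace-norm error only within a factor of two. We close this gap below a critical rate, for all finite-dimensional i.i.d.\ sources. The tool is an exact one-shot identity. For a convex class of protocols closed under output unitaries, the least trace distance on a purified source $\rho$ equals the supremum, over sources $\omega$ in its support, of the least infidelity on $\omega$ divided by $\tr\omega^2\rho^{-1}$. When the cost is entanglement, the reliability function is given by the $\alpha$-$z$ conditional entropy on the line $z=1+\alpha$, $1/3\leq\alpha\leq1$. When entanglement is free and the cost is communication, we find the reliability functions of both merging and splitting, again below critical rates. These two tasks are time reverses with the same optimal fidelity, yet their trace-norm exponents can differ by a factor of two.
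\end{abstract}

\section{Introduction}

Sharma \cite{sharma} obtained exponential error bounds for many quantum protocols from a R\'enyi version of the decoupling theorem. They include quantum state merging \cite{how} and the fully quantum Slepian-Wolf and reverse Shannon protocols \cite{adhw}. In each of these, the error is the trace norm of the difference between the output and a \emph{pure} target. The passage from decoupling to the protocol uses Uhlmann's theorem and costs a square root. The optimal exponents, or reliability functions, were left open.

Optimal exponents have since been found for other error criteria. For the purified distance $\sqrt{1-F^2}$, and below critical rates, Li and Yao \cite{ly} treated the communication cost of merging, and Berta, Cheng and Yao \cite{bcy} treated its entanglement cost. Cheng, Gao, Li and Qiu \cite{cglq} found the exact trace-norm exponents of Haar decoupling and convex splitting, which are the steps that precede Uhlmann's theorem. For the protocol itself, these results leave the trace distance anywhere between $1-F^2$ and $\sqrt{1-F^2}$.

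Is the square root really there? The trace distance to a pure target depends on the probability of leaving the target, and also on the coherence between the target and the rest of the output. Randomizing over protocols can cancel some of this coherence, but the parties cannot act on the reference system. We ask how much of it can be cancelled. For finite-dimensional sources the answers are as follows.

\begin{enumerate}
\item For any convex class of protocols closed under output unitaries, the optimal trace distance on one source is determined exactly by the optimal fidelities on the other sources in its support (Theorem \ref{identity}).

\item For merging $n$ copies of $\rho^{AB}$ at an entanglement cost rate $r$ below a critical value, the trace-norm reliability function is
\begin{equation}\label{headline}
\max_{1/3\leq\beta\leq1}\ \frac{1-\beta}{2\beta}\Big[r-H_{\beta,1+\beta}(A|B)_\rho\Big]
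\end{equation}
(Theorem \ref{qsm}), where $H_{\beta,z}$ is the optimized conditional entropy of the $\alpha$-$z$ divergence \cite{ad}. The purified-distance exponent of Ref.~\cite{bcy} has the same form with $z=1$ and $\beta\geq1/2$. Depending on the source, \eqref{headline} can equal that exponent or be as much as twice as large. Theorem \ref{fqsw} is the analogue for the communication cost with unlimited entanglement.

\item For state splitting with unlimited entanglement, the square root is really there. The trace-norm exponent is given by the formula of Ref.~\cite{ly} (Theorem \ref{fqrs}). We prove this below the rate associated with R\'enyi order $3$, whereas Ref.~\cite{ly} reaches order $2$ for the purified distance.
\end{enumerate}

The idea of cancelling coherent errors by mixing is due to Campbell and Hastings \cite{campbell,hastings}. Akibue, Kato and Tani \cite{akt} analyzed optimal mixing of pure states by the minimax theorem, which is also our first step. The closest result to Theorem \ref{identity} that we know is by Picozzi \cite{picozzi}, who relates the least diamond-norm error of a recovery map to fidelity. That problem concerns the worst case over inputs, while our source is fixed. A different line of $\alpha$-$z$ entropies, $z=\alpha/2$, governs the strong converse exponent of merging \cite{bcrt}.

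Section \ref{prelims} fixes the notation and Section \ref{main} proves the identity. Sections \ref{sec-qsm}--\ref{sec-fqrs} apply it to the three protocols. Examples and auxiliary lemmas are in the appendices.

\section{Notation and Preliminaries}\label{prelims}

All spaces are finite dimensional and logarithms are in base $2$. We write $\dens(\cH)$ for the density matrices on $\cH$, $\pi$ for a maximally mixed state, and $\Phi_K$ for a maximally entangled state of Schmidt rank $K$. Let $X\cdot Y\equiv XYX^\dag$, let $\|\cdot\|_p$ be the Schatten norm, and let $F(\xi,\theta)\equiv\|\sqrt\xi\sqrt\theta\|_1$. For a vector $\ket\chi$, normalized or not, $\chi\equiv\ket\chi\!\bra\chi$, and superscripts denote marginals.

Throughout, $\ket\Psi^{ABR}$ is a pure state, $\rho\equiv\Psi^{AB}$, and $\cH_0$ is the support of $\rho$. Inverses are taken on supports. Without loss of generality $\Psi^A$ and $\Psi^R$ are invertible. We identify $\cH_R$ with $\cH_0$ through the Schmidt bases. For $Y:\cH_0\to\cH_{AB}$, put $\ket Y\equiv\sum_iY\ket i\otimes\ket i^R$. Then $\ket\Psi=\ket{\rho^{1/2}}$, and a matrix $b$ on $R$ acts as $b\ket Y=\ket{Yb^T}$. For $\omega\in\dens(\cH_0)$, let
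\[
\ket{\Psi_\omega}\equiv\ket{\omega^{1/2}},\qquad q(\omega)\equiv\tr\omega^2\rho^{-1}\geq1 .
\]

The \emph{universal state} on $\cH^{\otimes n}$ is invertible and permutation invariant, commutes with all permutation-invariant matrices, and has polynomially many distinct eigenvalues. Every permutation-invariant state is at most $c_n$ times it, where $c_n$ is a polynomial in $n$ \cite[Lemma 1]{ht}.

\subsection{Super-operators}

Let $\cH_0\subseteq\cH\subseteq\cH_{AB}$, and let $\cN$ be a completely positive, trace non-increasing map on the matrices on $\cH$, with Kraus operators $K_i$. Define
\[
\delta(\cN)\equiv\lambda_{\max}\big[\Psi-\cN(\Psi)\big],\qquad
F_e(\omega,\cN)\equiv\bra{\Psi_\omega}\cN(\Psi_\omega)\ket{\Psi_\omega}=\sum_i|\tr\omega K_i|^2 .
\]
The matrix $\Psi-\cN(\Psi)$ has at most one positive eigenvalue. Hence $\delta(\cN)=\frac12\|\Psi-\cN(\Psi)\|_1$ when $\cN$ preserves the trace.

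\begin{definition}
A nonempty set $\cP$ of such maps is {\bf admissible} if it is convex and $U\circ\cN\in\cP$ for every $\cN\in\cP$ and every unitary $U$ on $\cH$. We put $e_\cP(\omega)\equiv\inf_{\cN\in\cP}[1-F_e(\omega,\cN)]$.
\end{definition}

The pinching in the eigenspaces of $\theta$ is denoted by $\cM_\theta$, and $\nu_\theta$ is the number of these eigenspaces. For $\xi\geq0$ we have $\xi\leq\nu_\theta\cM_\theta(\xi)$.

\subsection{Information-theoretic quantities}

Define
\[
Q_{\beta,z}(\xi\|\theta)\equiv\tr\big(\xi^{\frac\beta{2z}}\theta^{\frac{1-\beta}z}\xi^{\frac\beta{2z}}\big)^z,\qquad
H_{\beta,z}(A|B)_\rho\equiv\frac1{1-\beta}\log\max_{\kappa\in\dens(\cH_B)}Q_{\beta,z}(\rho\|\eye\otimes\kappa),
\]
the latter for $\beta<1$. The sandwiched quantity is $Q_\alpha\equiv Q_{\alpha,\alpha}$. We use its standard properties for $\alpha>1$ \cite{tomamichel,ht}: data processing, convexity of $\log Q_\alpha$ in $\alpha$, the bounds $F^2\geq2^{-D}\geq1/Q_2$ for states, where $D$ is the relative entropy, and multiplicativity of $\inf_{\sigma\in\dens(\cH_A)}Q_\alpha(\xi^{AR}\|\sigma\otimes\eye)$. We also use the Araki-Lieb-Thirring (ALT) inequality, $\tr(XYX)^p\leq\tr X^pY^pX^p$ for $X,Y\geq0$ and $p\geq1$.

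We treat two costs in parallel. In the \emph{entanglement case}, let $\Sigma\equiv\{\eye^A\}$. In the \emph{communication case}, let $\Sigma$ be the set of invertible states on $A$. For $s>0$ we always write $\alpha=1+s$. For $\sigma\in\Sigma$ and $\tau\in\dens(\cH_0)$, define
\begin{gather*}
\cG(x)\equiv\tr_A\big[(\sigma^{-\frac s{2\alpha}}\rho^{\frac1{4\alpha}})\cdot x\big],\qquad
g_s(\sigma,\tau)\equiv\big\|\cG(\tau^{\frac1{2\alpha}})\big\|_\alpha^\alpha,\qquad
\Gamma_s(\sigma)\equiv\max_\tau g_s(\sigma,\tau),\\
\Lambda(s)\equiv\log\inf_{\sigma\in\Sigma}\Gamma_s(\sigma),\qquad
\Lambda_0(s)\equiv\log\inf_{\sigma\in\Sigma}g_s(\sigma,\rho).
\end{gather*}
The $AR$ and $B$ marginals of $\ket{\sigma^{-s/2\alpha}\omega^{1/2\alpha}}$ have the same nonzero eigenvalues, so
\begin{equation}\label{dual}
Q_\alpha(\Psi_\omega^{AR}\|\sigma\otimes\Psi_\omega^R)=\big\|\tr_A[\sigma^{-\frac s{2\alpha}}\cdot\omega^{\frac1\alpha}]\big\|_\alpha^\alpha .
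\end{equation}
In particular, $g_s(\sigma,\rho)=Q_\alpha(\Psi^{AR}\|\sigma\otimes\Psi^R)$. For $Y\geq0$ we have $\|Y\|_\alpha=\max_\kappa\tr Y\kappa^{s/\alpha}$, and the maximum over $\tau$ can then be taken by H\"older's inequality. With $\beta=1/(1+2s)$, this gives
\begin{equation}\label{az}
\Gamma_s(\sigma)=\max_\kappa Q_{\beta,1+\beta}(\rho\|\sigma^{-1}\otimes\kappa)^{\frac1{2\beta}},\qquad
g_{2s}(\sigma,\rho)^{\frac12}=\max_\kappa Q_{\beta,1}(\rho\|\sigma^{-1}\otimes\kappa)^{\frac1{2\beta}} .
\end{equation}
Thus, in the entanglement case, $\Lambda(s)=sH_{\beta,1+\beta}(A|B)_\rho$ and $\Lambda_0(s)=sH_{1/\alpha,1}(A|B)_\rho$. In the communication case, $\Lambda_0(s)=sI_\alpha(R:A)_\Psi$, where $I_\alpha$ is the sandwiched mutual information of Ref.~\cite{ly}. The choice $\tau=\rho$, together with \eqref{az} and ALT, shows that
\begin{equation}\label{sandwich}
\Lambda_0(s)\leq\Lambda(s)\leq\tfrac12\Lambda_0(2s).
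\end{equation}
Both functions therefore vanish at $s=0$, with slope $H(A|B)_\Psi$ in the entanglement case and $I(A:R)_\Psi$ in the communication case. Both are convex and differentiable by Lemma \ref{limits}. We write $\Lambda'(\infty)$ and $\Lambda_0'(\infty)$ for the limiting slopes, and define
\[
E_a(r)\equiv\sup_{0\leq s\leq a}[sr-\Lambda(s)],\qquad E^0_a(r)\equiv\sup_{0\leq s\leq a}[sr-\Lambda_0(s)] .
\]

\section{The trace distance from the fidelities of other sources}\label{main}

\begin{theorem}\label{identity}
For every admissible set $\cP$,
\[
\inf_{\cN\in\cP}\delta(\cN)=\sup_{\omega\in\dens(\cH_0)}\frac{e_\cP(\omega)}{\tr\omega^2\rho^{-1}} .
\]
\end{theorem}
\begin{proof}
The vector $\ket{u_\omega}\equiv\ket{\omega\rho^{-1/2}}$ satisfies
\[
\braket{u_\omega|u_\omega}=q(\omega),\qquad\braket{u_\omega|\Psi}=1,\qquad\bra{u_\omega}\cN(\Psi)\ket{u_\omega}=F_e(\omega,\cN).
\]
Hence, for every $\cN$ and $\omega$,
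\begin{equation}\label{easy}
\delta(\cN)\geq\frac{1-F_e(\omega,\cN)}{q(\omega)},
\end{equation}
which proves one direction.

For the other direction, convexity of $\cP$ and the minimax theorem give
\[
\inf_{\cN\in\cP}\delta(\cN)=\max_{W\in\dens(\cH\otimes\cH_R)}\ \inf_{\cN\in\cP}\tr W[\Psi-\cN(\Psi)] .
\]
Fix $W$. Let $U$ maximize $\tr W(U\cdot\Psi)$ over unitaries on $\cH$, and let $t$ be the maximum. Then $\tr W\Psi\leq t$, so we may assume $t>0$. Put $W'\equiv U^\dag WU$ and $\ket Y\equiv W'\ket\Psi$. For every unitary $V$ on $\cH$,
\[
|\tr V\rho^{1/2}Y^\dag|^2=|\bra\Psi W'V\ket\Psi|^2\leq\bra\Psi W'\ket\Psi\bra\Psi V^\dag W'V\ket\Psi\leq t^2 .
\]
So $\rho^{1/2}Y^\dag$ has trace norm at most $t$. Its trace equals $t$, so it is positive semidefinite, and its range lies in $\cH_0$. Hence it equals $t\omega$ for some $\omega\in\dens(\cH_0)$, which means that $W'\ket\Psi=t\ket{u_\omega}$.

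This has two consequences. First, $t^2q(\omega)=\bra\Psi W'^2\ket\Psi\leq t$, so $t\leq1/q(\omega)$. Second, the Cauchy-Schwarz inequality gives $W'\geq W'\Psi W'/t=t\,u_\omega$. Since $U\circ\cN\in\cP$ for $\cN\in\cP$,
\[
\inf_{\cN\in\cP}\tr W[\Psi-\cN(\Psi)]\leq\inf_{\cN\in\cP}\big[t-\tr W'\cN(\Psi)\big]\leq t\,e_\cP(\omega)\leq\frac{e_\cP(\omega)}{q(\omega)} .\qedhere
\]
\end{proof}

The next corollary turns one-shot fidelity bounds into trace-norm bounds. Call a map $\cN$ on $AB$ {\bf $M$-bounded} if, for every $\omega\in\dens(\cH_0)$, the vector $\ket\chi\equiv\cN^\dag(\Psi_\omega)\ket{\Psi_\omega}$ satisfies
\[
\chi^{AR}\leq M\,\sigma\otimes\Psi_\omega^R
\]
for some $\sigma$ in the closure of $\Sigma$. This is a form of the converse conditions based on partially smoothed entropies \cite{abjt}.

\begin{corollary}\label{transfer}
(a) Let $\cP$ be admissible, $\sigma\in\Sigma$ and $s>0$. If $e_\cP(\omega)\leq C\,Q_\alpha(\Psi_\omega^{AR}\|\sigma\otimes\Psi_\omega^R)$ for all $\omega\in\dens(\cH_0)$, then $\inf_{\cN\in\cP}\delta(\cN)\leq C\,\Gamma_s(\sigma)$.

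(b) Let $r<\Lambda'(\infty)$, and let $\cN_n$ be $2^{nr}$-bounded for the source $\Psi^{\otimes n}$. Then
\[
\limsup_{n\to\infty}-\frac1n\log\delta(\cN_n)\leq E_\infty(r).
\]
\end{corollary}
\begin{proof}
(a) Let $x\equiv\rho^{-1/4\alpha}\cdot\omega^{1/\alpha}$. ALT gives $\tr x^{2\alpha}\leq q(\omega)$. By \eqref{dual},
\[
Q_\alpha(\Psi_\omega^{AR}\|\sigma\otimes\Psi_\omega^R)=\|\cG(x)\|_\alpha^\alpha\leq\Gamma_s(\sigma)\|x\|_{2\alpha}^\alpha\leq\Gamma_s(\sigma)\sqrt{q(\omega)} .
\]
Now apply Theorem \ref{identity} and $q(\omega)\geq1$.

(b) Let $\upsilon_n$ be the universal state on $\cH_0^{\otimes n}$, and consider the source
\begin{equation}\label{tilted}
\omega_n\equiv(\rho^{\otimes n})^{1/2}\upsilon_n^{1/2}/t_n,\qquad t_n\equiv\tr(\rho^{\otimes n})^{1/2}\upsilon_n^{1/2}\in[c_n^{-1/2},1].
\end{equation}
The two factors commute, so $\omega_n$ is a state and $q(\omega_n)=t_n^{-2}\leq c_n$.

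Let $\ket\chi$ be the vector associated with $\cN_n$ and $\omega_n$, and write $F_e=F_e(\omega_n,\cN_n)$. Since $0\leq\cN_n^\dag(\Psi_{\omega_n})\leq\eye$, we have $\braket{\chi|\chi}\leq F_e=\braket{\Psi_{\omega_n}|\chi}$. With the projector $P_n$ of Lemma \ref{tests},
\[
\sqrt{1-F_e}\geq\big\|\ket{\Psi_{\omega_n}}-\ket\chi\big\|\geq\sqrt{\tr P_n\Psi_{\omega_n}}-\sqrt{\tr P_n\chi}\geq\tfrac12\sqrt{\tr P_n\Psi_{\omega_n}},
\]
where the second step is the triangle inequality and the third uses boundedness and Lemma \ref{tests}. By \eqref{easy}, $\delta(\cN_n)\geq\tr P_n\Psi_{\omega_n}/(4c_n)$. Lemma \ref{tests} bounds the exponent of the right side.
\end{proof}

\section{Quantum state merging (QSM)}\label{sec-qsm}

In this section $\Lambda$ and $\Lambda_0$ refer to the entanglement case.

\begin{definition}
In a QSM protocol, Alice holds $A^n$ and Bob holds $B^n$ of $\Psi^{\otimes n}$, and they share $\Phi_K$. They use local operations and classical communication (locc). The target is $\Psi^{\otimes n}\otimes\Phi_L^{A_1B_1}$, with $A_1$ held by Alice and $A^nB^nB_1$ held by Bob. For $r\in\mathbb R$, let $\delta_n^{\rm QSM}(r)$ be the infimum of $\frac12\|\text{\rm output}-\text{\rm target}\|_1$ over protocols with $K/L\leq2^{nr}$.
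\end{definition}

Up to the factor $\frac12$, this is the error used in Ref.~\cite{sharma}. The known result concerns the purified distance.

\begin{theorem}[Berta, Cheng and Yao, 2026 \cite{bcy}]
The purified-distance exponent of QSM is at least $\frac12E_1^0(r)$, with equality below a critical rate.
\end{theorem}

For the trace norm we have the following.

\begin{theorem}\label{qsm}
For all $n\in\mathbb N$, $r\in\mathbb R$ and $s\in(0,1]$, even with one-way locc,
\begin{equation}\label{ach}
\delta_n^{\rm QSM}(r)\leq\frac4s\,2^{-n[sr-\Lambda(s)]} .
\end{equation}
For $r<\Lambda'(\infty)$, even with two-way locc,
\begin{equation}\label{conv}
\limsup_{n\to\infty}-\frac1n\log\delta_n^{\rm QSM}(r)\leq E_\infty(r).
\end{equation}
Hence, for $r<\Lambda'(1)$, the limit exists and equals $E_1(r)$, which is \eqref{headline}.
\end{theorem}
\begin{proof}
We argue for one copy and then apply the bounds to $\Psi^{\otimes n}$. Fix $K$ and $L$. To a protocol $\mathcal L$ associate the map
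\[
\cN(X)\equiv\bra{\Phi_L}\mathcal L(X\otimes\Phi_K)\ket{\Phi_L}.
\]
The error of $\mathcal L$ is at least $\delta(\cN)$. A final $U\otimes\bar U$ twirl on $A_1B_1$ leaves $\cN$ unchanged and makes the output commute with $\Phi_L$, after which the error equals $\delta(\cN)$. These maps form an admissible set $\cP$, because Alice can announce random choices and Bob holds the output $AB$.

\emph{Achievability.} We use Theorem 3 of Ref.~\cite{bcy}. For a state $\xi^{CR}$, a channel $\cT^{C\to E}$ with Choi state $\zeta^{C'E}$, a Haar unitary $U$ on $C$ and $s\in(0,1]$, it gives
\[
\mathsf E_U\,D\big(\cT(U\cdot\xi)\,\big\|\,\zeta^E\otimes\xi^R\big)\leq\frac2{s\ln2}\,Q_\alpha(\xi\|\eye\otimes\xi^R)\,Q_\alpha(\zeta\|\eye\otimes\zeta^E).
\]
Take $\xi=\Psi_\omega^{AR}\otimes\pi_K$, and pad Alice's system with a pure ancilla so that $L$ divides its dimension. Let $\cT$ be a projective measurement with projectors of rank $L$, which outputs the outcome $X$ and the remaining system $A_1$. Then $\zeta^E=\pi^{XA_1}$, and the two $Q_\alpha$ factors are $K^{-s}Q_\alpha(\Psi_\omega^{AR}\|\eye\otimes\Psi_\omega^R)$ and $L^s$.

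As in Ref.~\cite{how}, Alice announces $X$ and Bob applies the Uhlmann isometry for that outcome. By the Cauchy-Schwarz inequality over outcomes, $F_e(\omega,\cN)\geq F(\cT(U\cdot\xi),\pi\otimes\xi^R)^2$. Since $1-F^2\leq D\ln2$,
\[
e_\cP(\omega)\leq\frac2s\Big(\frac LK\Big)^sQ_\alpha(\Psi_\omega^{AR}\|\eye\otimes\Psi_\omega^R).
\]
For $n$ copies, choose $2^{nr-1}\leq K/L\leq2^{nr}$. Corollary \ref{transfer}(a) and Lemma \ref{limits}(a) give \eqref{ach}.

\emph{Converse.} By Corollary \ref{transfer}(b), it suffices to show that $\cN$ is $(K/L)$-bounded. Let $\ket\varphi^{AR}$ and $\ket b^B$ be unit vectors. An locc map has product Kraus operators. So $\mathcal L(\varphi\otimes b\otimes\Phi_K)=\sum_i\eta_i$, where each $\ket{\eta_i}$ has Schmidt rank at most $K$ between $A_1R$ and Bob. Such a vector obeys $\eta_i\leq K\eta_i^{A_1R}\otimes\eye$. Therefore
\[
|\braket{\varphi\otimes b|\chi}|^2\leq\tr\Psi_\omega\,\cN(\varphi\otimes b)\leq K\sum_i\tr\eta_i^{A_1R}(\pi^{A_1}\otimes\Psi_\omega^R)=\frac KL\tr\varphi^R\Psi_\omega^R,
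\]
where the first step is the Cauchy-Schwarz inequality for the positive matrix $\cN^\dag(\Psi_\omega)$, together with $F_e\leq1$. The maximum of the left side over $b$ is $\bra\varphi\chi^{AR}\ket\varphi$. Thus $\chi^{AR}\leq(K/L)\eye\otimes\Psi_\omega^R$.

Finally, convexity of $\Lambda$ gives $E_\infty(r)=E_1(r)$ for $r<\Lambda'(1)$.
\end{proof}

\noindent{\bf Remark}: By \eqref{sandwich}, $\frac12E_2^0\leq E_1\leq E_1^0$. Appendix \ref{cases} shows that both ends occur. For classical $\rho^{AB}$ we get $\frac12E_2^0$, which is half the classical Slepian-Wolf exponent with Gallager's parameter running up to $2$ instead of $1$. For pure $\rho^{AB}$ we get $E_1^0$, in agreement with the exponent of entanglement concentration \cite{hkmmw}. In general, suppose that $E_1^0(r)$ is attained at $t>0$ and that $\rho$ does not commute with $\eye\otimes\tr_A\rho^{1/(1+t)}$. Then Lemma \ref{commuting} with $s=t/2$ gives $E_1(r)>\frac12E_1^0(r)$, a strict improvement on what the fidelity bound implies.

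\section{Fully quantum Slepian-Wolf (FQSW) with unlimited entanglement}\label{sec-fqsw}

In this section and the next, $\Lambda$ and $\Lambda_0$ refer to the communication case. Unlike Ref.~\cite{sharma}, and like Ref.~\cite{ly}, we allow arbitrary shared entanglement.

\begin{definition}
Alice holds $A^n$ and Bob holds $B^n$ of $\Psi^{\otimes n}$, and they share a state of their choice. Alice encodes and sends a quantum system $C$, and Bob decodes $A^nB^n$. For $r>0$, let $\delta_n^{\rm FQSW}(r)$ be the infimum of $\frac12\|\text{\rm output}-\Psi^{\otimes n}\|_1$ over protocols with $|C|^2\leq2^{nr}$.
\end{definition}

Thus $r$ is twice the qubit rate, or equivalently the rate of classical bits.

\begin{theorem}[Li and Yao, 2021 \cite{ly}]
For $r\leq\Lambda_0'(1)$, the purified-distance exponent of this task is $\frac12E_1^0(r)$.
\end{theorem}

\begin{theorem}\label{fqsw}
For $r>0$, the bounds \eqref{ach} and \eqref{conv} hold for $\delta_n^{\rm FQSW}(r)$, under the same conditions on $s$ and $r$. Hence, for $0<r<\Lambda'(1)$,
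\[
\lim_{n\to\infty}-\frac1n\log\delta_n^{\rm FQSW}(r)=E_1(r).
\]
\end{theorem}
\begin{proof}
Fix $|C|=m$. The channels realized by these protocols form an admissible set $\cP$, since the shared state can supply randomness.

\emph{Achievability.} Let $N=m^2$ and $\sigma\in\Sigma$, and put
\[
\xi\equiv\frac1N\sum_{j=1}^N\Psi_\omega^{A_jR}\otimes\bigotimes_{k\neq j}\sigma^{A_k},\qquad\theta\equiv\sigma^{\otimes N}\otimes\Psi_\omega^R .
\]
The convex-split protocol \cite{adj,ly} merges $\Psi_\omega$ with $F_e\geq F(\xi,\theta)^2$. Proposition 3.3 of Ref.~\cite{cghhl} gives $D(\xi\|\theta)\ln2\leq s^{-1}N^{-s}Q_\alpha(\Psi_\omega^{AR}\|\sigma\otimes\Psi_\omega^R)$ for $s\in(0,1]$. So the same quantity bounds $e_\cP(\omega)$. For $n$ copies, take $\sigma^{\otimes n}$ and $m=\lfloor2^{nr/2}\rfloor$, so that $N\geq2^{nr}/4$. Corollary \ref{transfer}(a) and Lemma \ref{limits}(a) give \eqref{ach}.

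\emph{Converse.} We show that every $\cN\in\cP$ is $m^2$-bounded. Purify the protocol. It then consists of a shared vector $\ket\phi^{A'B'}$ and isometries $U^{AA'\to A_1C}$ and $V^{CBB'\to ABB_1}$. Let $\ket\gamma^{A_1B_1}\equiv\bra{\Psi_\omega}VU\ket{\Psi_\omega\otimes\phi}$, which has norm at most $1$. Then
\[
\ket\chi=\bra\phi U^\dag V^\dag\ket{\Psi_\omega\otimes\gamma}.
\]
The $A_1R$ marginal of $V^\dag\ket{\Psi_\omega\otimes\gamma}$ is at most $\gamma^{A_1}\otimes\Psi_\omega^R$. Its $A_1CR$ marginal is therefore at most $m\,\gamma^{A_1}\otimes\eye^C\otimes\Psi_\omega^R$. Projecting onto $\phi$ gives no more than tracing out $A'B'$, so
\[
\chi^{AR}\leq m^2\,\tr_{A'}\big[U^\dag\cdot(\gamma^{A_1}\otimes\pi^C)\big]\otimes\Psi_\omega^R .
\]
The matrix on $A$ has trace at most $1$, so Corollary \ref{transfer}(b) applies.
\end{proof}

\section{Fully quantum reverse Shannon (FQRS) with unlimited entanglement}\label{sec-fqrs}

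This task is also called state splitting. We make Bob the sender so that the systems keep their names.

\begin{definition}
Bob holds $A^nB^n$ of $\Psi^{\otimes n}$ and shares a state of their choice with Alice. He sends a quantum system $C$. Then Alice outputs $A^n$ and Bob outputs $B^n$. For $r>0$, let $\delta_n^{\rm FQRS}(r)$ be the infimum of $\frac12\|\text{\rm output}-\Psi^{\otimes n}\|_1$ over protocols with $|C|^2\leq2^{nr}$.
\end{definition}

Running a purified protocol backwards exchanges FQSW and FQRS \cite{adhw}, so their optimal fidelities agree. However, the output of FQRS is divided between the parties, and its protocols are not closed under output unitaries. The answer changes accordingly.

\begin{theorem}\label{fqrs}
For $r>0$,
\[
\liminf_{n\to\infty}-\frac1n\log\delta_n^{\rm FQRS}(r)\geq\min\big\{E_1(r),\tfrac12E_\infty^0(r)\big\}.
\]
For $0<r<\Lambda_0'(\infty)$, the corresponding $\limsup$ is at most $\frac12E_\infty^0(r)$. Hence, for $0<r<\Lambda_0'(2)$,
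\[
\lim_{n\to\infty}-\frac1n\log\delta_n^{\rm FQRS}(r)=\max_{0\leq t\leq2}\frac t2\big[r-I_{1+t}(R:A)_\Psi\big].
\]
\end{theorem}
\begin{proof}
\emph{Converse.} Let $\xi$ be the output. Before the message, Alice is independent of $R^n$. Adjoining $C$ and decoding therefore gives $\xi^{A^nR^n}\leq|C|^2\sigma\otimes(\Psi^R)^{\otimes n}$ for some state $\sigma$. Take $P_n$ from Lemma \ref{tests} with $f=\Lambda_0$. Put $p\equiv\tr P_n\Psi^{\otimes n}$ and $\ket u\equiv P_n\ket{\Psi^{\otimes n}}/\sqrt p$. Then $\bra u\xi\ket u\leq\tr P_n\xi\leq p/4$, and
\[
\tfrac12\|\Psi^{\otimes n}-\xi\|_1\geq\big|\bra u(\Psi^{\otimes n}-\xi)\ket{\Psi^{\otimes n}}\big|\geq\sqrt p-\sqrt{\bra u\xi\ket u}\geq\tfrac12\sqrt p .
\]
The first step holds because the operator norm of a traceless Hermitian matrix is at most half its trace norm. Lemma \ref{tests} now gives the upper bound.

\emph{A one-shot protocol.} Suppose that $\Psi^{AR}\leq\lambda\,\sigma\otimes\Psi^R$ with $\lambda\geq2$ and $\sigma\in\Sigma$. We claim that the optimal error with $N$ classical messages is at most
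\begin{equation}\label{rejection}
e^{-N/\lambda}+2\lambda^{-s}\Gamma_s(\sigma),\qquad s\in(0,1].
\end{equation}
We use rejection sampling, as in classical channel simulation \cite{hjmr}. A rejection disturbs a quantum source, and we repair the disturbance by means of Theorem \ref{identity}.

The state $(\lambda\sigma\otimes\Psi^R-\Psi^{AR})/(\lambda-1)$ has marginal $\Psi^R$. It therefore has a purification $V'\ket\Psi$, where $V':\cH_0\to\cH_{AB''}$ is an isometry. Let the parties share a purification $\ket\phi$ of $\sigma$, with Alice holding the copy of $A$. By Uhlmann's theorem, an isometry on Bob's side effects
\[
\ket\Psi\ket\phi\mapsto\sqrt{1/\lambda}\,\ket{\rm accept}\ket\Psi^{ABR}+\sqrt{1-1/\lambda}\,\ket{\rm reject}V'\ket\Psi,
\]
where $A$ on the right is Alice's register. Applying matrices on $R$ shows that the same formula holds for every input in $\cH_0\otimes\cH_R$. So Bob accepts with probability $1/\lambda$ for every input, and on acceptance the input is split exactly.

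On rejection, Alice's register is abandoned and Bob applies a channel $\mathcal R$ from $B''$ to $\cH_0$. The channels $\cF=\mathcal R\circ\tr_A\circ V'$ form a compact admissible set $\cP$ on $\cH_0$. For $\omega\in\dens(\cH_0)$, put $\theta\equiv\sigma\otimes\Psi_\omega^R$. Since $\ket{\Psi_\omega}$ is obtained from $\ket\Psi$ by a matrix on $R$, we have $\Psi_\omega^{AR}\leq\lambda\theta$, and $V'\ket{\Psi_\omega}$ has $AR$ marginal $\xi'\equiv(\lambda\theta-\Psi_\omega^{AR})/(\lambda-1)$. Hence
\[
e_\cP(\omega)\leq1-F(\xi',\theta)^2\leq Q_2(\xi'\|\theta)-1=\frac{Q_2(\Psi_\omega^{AR}\|\theta)-1}{(\lambda-1)^2}\leq\frac{\lambda^{1-s}}{(\lambda-1)^2}\,Q_\alpha(\Psi_\omega^{AR}\|\theta).
\]
The first step is Uhlmann's theorem. The last holds because the convex function $a\mapsto\log Q_a(\Psi_\omega^{AR}\|\theta)$ is at most $(a-1)\log\lambda$ for all $a>1$, so its slope is at most $\log\lambda$.

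By Corollary \ref{transfer}(a), some $\cF\in\cP$ has $\delta(\cF)\leq\lambda^{1-s}(\lambda-1)^{-2}\Gamma_s(\sigma)$. Bob runs up to $N$ rounds with this repair and fresh copies of $\phi$, and announces the first accepted round. If there is none, he sends any message and outputs any state. This happens with probability at most $e^{-N/\lambda}$. After $j$ rejections, the triangle inequality and monotonicity of the trace norm give $\delta(\cF^j)\leq j\,\delta(\cF)$. Since $\sum_jj\lambda^{-1}(1-\lambda^{-1})^j=\lambda-1$ and $\lambda-1\geq\lambda/2$, we obtain \eqref{rejection}.

\emph{Achievability.} Let $N=\lfloor2^{nr/2}\rfloor^2$, so that superdense coding conveys $N$ messages. Let $\lambda=N/n^2$, which exceeds $2$ for large $n$. Apply Lemma \ref{smoothing} to $\Psi^{\otimes n}$, with $\mu=(\lambda-1)/2$ and the universal state $\sigma_n$ on $A^n$. It yields a state $\widetilde\Psi$ with the same $R^n$ marginal. Bob converts $\Psi^{\otimes n}$ to $\widetilde\Psi$ locally, runs the protocol above for $\widetilde\Psi$, and maps $\widetilde B$ to $B^n$ by a channel that fixes the states on $B^n$.

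For $s\in(0,1]$ and $t>0$, the error is at most
\[
e^{-n^2}+2\lambda^{-s}\big[2\nu\,\Gamma_s^{(n)}(\sigma_n)^{1/\alpha}+1\big]^\alpha+\big[8(\nu/\mu)^t\,g_t^{(n)}(\sigma_n,\rho^{\otimes n})\big]^{1/2},
\]
where $\nu$ is polynomial in $n$ and the superscript $(n)$ refers to the source $\Psi^{\otimes n}$. By Lemma \ref{limits}(b) and $\Lambda\geq\Lambda_0\geq0$, the last two terms have exponents $sr-\Lambda(s)$ and $\frac12[tr-\Lambda_0(t)]$. Optimizing over $s$ and $t$ gives the lower bound.

Finally, for $r<\Lambda_0'(2)$, \eqref{sandwich} and convexity give $E_1(r)\geq\frac12E_2^0(r)=\frac12E_\infty^0(r)$.
\end{proof}

\noindent{\bf Remark}: Time reversal does not preserve the trace-norm exponent. Let $p$ be a non-uniform distribution with full support on $\{0,1\}$, and let
\[
\ket\Psi=\sum_{x,a\in\{0,1\}}\sqrt{p(a\oplus x)/2}\,\ket a^A\ket{x,a}^B\ket x^R .
\]
The flip of all three bits of $AB$ and the phase $(-1)^x$ on $B$ commute with $\rho$, and together they act irreducibly on $\cH_0$. Lemma \ref{symmetric} gives $\Lambda(s)=\Lambda_0(s)=s[1-H_{1+s}(p)]$, where $H_{1+s}$ is the R\'enyi entropy. This function is strictly convex. On the nonempty interval $1-H(p)<r<\Lambda_0'(1)$, the FQSW exponent is positive and exactly twice the FQRS exponent.

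\section{Conclusions}

For admissible classes of protocols, the optimal trace distance is a weighted worst case of the optimal infidelity. This identity gave the trace-norm reliability functions of state merging for $r<\Lambda'(1)$, under either cost. Through the repair step in rejection sampling, it also gave that of entanglement-assisted state splitting for $r<\Lambda_0'(2)$. At higher rates our bounds need not meet, and we have not determined the exponents there in general. We have also not treated simultaneous limits on entanglement and communication, or state redistribution.

\appendix

\section{Computation of $\Lambda$ for some cases}\label{cases}

\begin{lemma}\label{commuting}
In the entanglement case, let $s>0$ and $\beta=1/(1+2s)$. Then $\Lambda(s)=\frac12\Lambda_0(2s)$ if and only if $\rho$ commutes with $\eye\otimes\tr_A\rho^\beta$.
\end{lemma}
\begin{proof}
By H\"older's inequality, the second maximum in \eqref{az} is attained only at $\kappa_*\propto(\tr_A\rho^\beta)^{1/\beta}$. By ALT, $Q_{\beta,1+\beta}\leq Q_{\beta,1}$. So the two maxima agree exactly when ALT is an equality at $\kappa_*$. Equality in ALT with $p>1$ holds exactly for commuting matrices \cite{hiai}.
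\end{proof}

\begin{lemma}\label{symmetric}
If a compact group of product unitaries $U^A\otimes V^B$ commutes with $\rho$ and acts irreducibly on $\cH_0$, then $\Lambda=\Lambda_0$ in both cases. This includes pure $\rho$.
\end{lemma}
\begin{proof}
The function $g_s$ is invariant under the simultaneous action of the group on $\sigma$ and $\tau$. It is convex in $\sigma$ and concave in $\tau$, as shown in the proof of Lemma \ref{limits}. So the infimum defining $\Lambda_0$ can be restricted to invariant $\sigma$. For such $\sigma$, averaging shows that an invariant $\tau$ is optimal. By Schur's lemma, the only invariant state on $\cH_0$ is $\rho$.
\end{proof}

\section{Lemmata}

The first two lemmas adapt the universal-state method of Hayashi and Tomamichel \cite{ht}. Let $\sigma_n$ be $\eye^{A^n}$ in the entanglement case and the universal state on $A^n$ in the communication case. With $\omega_n$ from \eqref{tilted}, let $(\xi_n,f)$ denote either of the pairs
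\[
\big(\Psi_{\omega_n}^{A^nR^n},\ \Lambda\big),\qquad\big((\Psi^{AR})^{\otimes n},\ \Lambda_0\big),
\]
and put $\theta_n\equiv\sigma_n\otimes\xi_n^{R^n}$. Both $\xi_n$ and $\theta_n$ are permutation invariant, and $\nu_{\theta_n}$ is polynomial in $n$. Let $Z_n$ be the outcome of measuring $\log\cM_{\theta_n}(\xi_n)-\log\theta_n$ on the state $\cM_{\theta_n}(\xi_n)$.

\begin{lemma}\label{limits}
For $s>0$, the following hold in both cases.
\begin{enumerate}
\item[(a)] $\Gamma_s^{(n)}(\sigma^{\otimes n})=\Gamma_s(\sigma)^n$.
\item[(b)] $\frac1n\log\Gamma_s^{(n)}(\sigma_n)\to\Lambda(s)$. Also, $\frac1n\log Q_\alpha(\xi_n\|\theta_n)$ and $\frac1n\log\mathsf E\,2^{sZ_n}$ both tend to $f(s)$.
\item[(c)] $f$ is convex and continuously differentiable on $(0,\infty)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The $p\to p'$ norm of a completely positive map is attained on positive matrices \cite{audenaert}, and it is multiplicative under tensor products when $p\geq p'\geq1$ \cite{djkr}. Apply this to $\Gamma_s(\sigma)=\|\cG\|_{2\alpha\to\alpha}^\alpha$.

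(b) We first record some properties of $g_s$. It is homogeneous of degree $-s$ in $\sigma$ and of degree $\frac12$ in $\tau$. It is nondecreasing in $\tau$ by operator monotonicity. The matrix $\cG(\tau^{1/2\alpha})$ is a positive linear function of $\sigma^{-s/\alpha}$, so $g_s$ is nonincreasing and convex in $\sigma$. Next, $Y\mapsto\tr(X^\dag Y^pX)^{p'/p}$ is concave for $0<p\leq p'\leq1$ \cite{cl}. Writing $\cG$ in Stinespring form, we see that $g_s$ is concave as a function of $\tau$, and also as a function of $y=\tau^{1/2}$.

For $\sigma\in\Sigma$, the bound $\sigma^{\otimes n}\leq c_n\sigma_n$ and part (a) give
\[
g_s^{(n)}(\sigma_n,\upsilon_n)\leq\Gamma_s^{(n)}(\sigma_n)\leq c_n^s\,\Gamma_s(\sigma)^n,\qquad g_s^{(n)}(\sigma_n,\rho^{\otimes n})\leq c_n^s\,g_s(\sigma,\rho)^n .
\]
In the other direction, for every $\tau\in\dens(\cH_0)$,
\[
c_n^{1/2}g_s^{(n)}(\sigma_n,\upsilon_n)\geq g_s^{(n)}(\sigma_n,\tau^{\otimes n})\geq\big[\inf_{\sigma\in\Sigma}g_s(\sigma,\tau)\big]^n .
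\]
The last step is immediate in the entanglement case. In the communication case it is the multiplicativity recalled in Section \ref{prelims}, because $g_s(\sigma,\tau)=Q_\alpha(\eta^{AR}\|\sigma\otimes\eye)$ for $\ket\eta=\ket{\rho^{1/4\alpha}\tau^{1/4\alpha}}$. Sion's minimax theorem gives $\max_\tau\inf_\sigma g_s=2^{\Lambda(s)}$, so the upper and lower bounds have the same exponents.

By \eqref{dual}, $Q_\alpha(\xi_n\|\theta_n)$ equals $g_s^{(n)}(\sigma_n,\upsilon_n)/t_n$ for the first pair and $g_s^{(n)}(\sigma_n,\rho^{\otimes n})$ for the second. This gives its limit. Finally, $\mathsf E\,2^{sZ_n}=Q_\alpha(\cM_{\theta_n}(\xi_n)\|\theta_n)$. By data processing and the pinching inequality, this is within a factor $\nu_{\theta_n}^\alpha$ of $Q_\alpha(\xi_n\|\theta_n)$.

(c) By (b), $f$ is a limit of convex functions. Fix $\sigma$. As a function of $y=\tau^{1/2}$, $g_s$ is concave and homogeneous of degree one, and it has a positive maximum on $\{y\geq0:\|y\|_2=1\}$. The maximizer is unique, since the midpoint of two maximizers could be scaled up. Both $g_s$ and $\partial_sg_s$ are jointly continuous in $(s,\tau)$. So $s\mapsto\Gamma_s(\sigma)$ is differentiable by Danskin's theorem.

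The infimum over $\Sigma$ defining $f(s)$ is attained. Indeed, $\Psi^A>0$ implies that $g_s(\sigma,\rho)$, and hence $\Gamma_s(\sigma)$, diverges as $\sigma$ becomes singular. So at every point the convex function $f$ is touched from above by a differentiable function. It is therefore differentiable, and its derivative is continuous by convexity.
\end{proof}

\begin{lemma}\label{tests}
For $r<f'(\infty)$, there are projectors $P_n$ on $A^nR^n$ such that
\[
2^{nr}\tr P_n(\sigma\otimes\xi_n^{R^n})\leq\tfrac14\tr P_n\xi_n,\qquad
\limsup_{n\to\infty}-\frac1n\log\tr P_n\xi_n\leq\sup_{s\geq0}[sr-f(s)] .
\]
Here $\sigma=\eye$ in the entanglement case, and $\sigma$ is any state on $A^n$ in the communication case.
\end{lemma}
\begin{proof}
Let $P_n\equiv\{\cM_{\theta_n}(\xi_n)\geq4c_n2^{nr}\theta_n\}$. It is permutation invariant and commutes with $\theta_n$. We may therefore replace $\sigma$ by its average over permutations, which is at most $c_n\sigma_n$. This gives the first claim. Also,
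\[
\tr P_n\xi_n=\Pr\{Z_n\geq nr+\log4c_n\}.
\]
Fix $s>0$ with $f'(s)>r$, and tilt the law of $Z_n$ by $2^{sZ_n}$. By Lemma \ref{limits}(b,c) and Chernoff's bound, $Z_n/n\to f'(s)$ in probability under the tilted law. Undoing the tilt gives
\[
\tr P_n\xi_n\geq2^{-n[sf'(s)-f(s)]-o(n)} .
\]
Let $s$ decrease to $s_0\equiv\inf\{s>0:f'(s)>r\}$. Either $s_0=0$ or $f'(s_0)=r$. In both situations $sf'(s)-f(s)\to s_0r-f(s_0)$.
\end{proof}

The last lemma starts from Hayashi's pinched truncation, which is also used in Ref.~\cite{sharma}, and then restores the marginal on $R$ exactly.

\begin{lemma}\label{smoothing}
Let $\sigma$ be an invertible state on $A$, $\theta=\sigma\otimes\Psi^R$, $\nu=\nu_\theta$ and $\mu>0$. There are a space $\cH_{\widetilde B}\supseteq\cH_B$ and a pure state $\widetilde\Psi^{A\widetilde BR}$ with $\widetilde\Psi^R=\Psi^R$ such that, for all $s,t>0$,
\begin{gather*}
\widetilde\Psi^{AR}\leq(2\mu+1)\theta,\qquad
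\big\|\ket{\widetilde\Psi}-\ket\Psi\big\|^2\leq8(\nu/\mu)^tg_t(\sigma,\rho),\\
\widetilde\Gamma_s(\sigma)^{1/\alpha}\leq2\nu\,\Gamma_s(\sigma)^{1/\alpha}+1,
\end{gather*}
where $\widetilde\Gamma_s$ is computed for $\widetilde\Psi$.
\end{lemma}
\begin{proof}
Write $\varrho\equiv\Psi^R$ and $\hat\Psi\equiv\cM_\theta(\Psi^{AR})$. Let $P\equiv\{\nu\hat\Psi\leq\mu\theta\}$, $\ket h\equiv P\ket\Psi$ and $\ket k\equiv\ket\Psi-\ket h$. The pinching inequality, Markov's inequality and data processing give
\[
h^{AR}\leq\mu\theta,\qquad h^{AR}\leq\nu\hat\Psi,\qquad\braket{k|k}\leq(\nu/\mu)^tg_t(\sigma,\rho).
\]
Let $\ket{k'}$ purify $\sigma\otimes k^R$ in a new subspace of $\cH_{\widetilde B}$ orthogonal to $\cH_B$, and put $\ket\eta\equiv\ket h+\ket{k'}$. Since $\Psi\leq2(h+k)$,
\[
\eta^{AR}=h^{AR}+\sigma\otimes k^R,\qquad\eta^R=h^R+k^R\geq\varrho/2 .
\]
Let $G>0$ on $R$ solve $G\eta^RG=\varrho$, and set $\ket{\widetilde\Psi}\equiv G\ket\eta$. Then $G\varrho G\leq2\varrho$ and $Gk^RG\leq\varrho$, so
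\begin{equation}\label{dom}
\widetilde\Psi^{AR}\leq G\cdot h^{AR}+\theta\leq(2\mu+1)\theta .
\end{equation}

Next, $\braket{\eta|\widetilde\Psi}=\tr G\eta^R=F(\eta^R,\varrho)$. By Uhlmann's theorem, $\ket{\widetilde\Psi}$ is a purification of $\varrho$ closest to $\ket\eta$. Hence
\[
\big\|\ket{\widetilde\Psi}-\ket\Psi\big\|^2\leq4\big\|\ket\eta-\ket\Psi\big\|^2=8\braket{k|k},
\]
which is the second claim.

For the third, let $a\equiv\frac12-\frac1{4\alpha}$. For $\xi\geq0$ on $AR$, define
\[
\|\xi\|_\star\equiv\max_{\|b\|_{4\alpha}\leq1}\big\|(\sigma^{-\frac s{2\alpha}}\otimes b\varrho^{-a})\cdot\xi\big\|_\alpha .
\]
The $B$ marginal of $(\sigma^{-s/2\alpha}\otimes b\varrho^{-a})\ket\Psi$ is $\cG(b^T\bar b)$. So $\|\Psi^{AR}\|_\star=\Gamma_s(\sigma)^{1/\alpha}$. Since $\widetilde\Psi^R=\varrho$, also $\|\widetilde\Psi^{AR}\|_\star=\widetilde\Gamma_s(\sigma)^{1/\alpha}$.

The norm $\|\cdot\|_\star$ is monotone, and $\|\theta\|_\star\leq1$ by H\"older's inequality. It is invariant under conjugation by $\theta^{iu}$ for real $u$. The pinching $\cM_\theta$ is a limit of averages of these conjugations, so it does not increase the norm.

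From $G\varrho G\leq2\varrho$ we get $\|\varrho^{-1/2}G\varrho^{1/2}\|_\infty\leq\sqrt2$. The positive matrix $G$ is similar to this matrix, so $\|G\|_\infty\leq\sqrt2$. The three-lines theorem gives $\|\varrho^{-a}G\varrho^a\|_\infty\leq\sqrt2$. Absorbing this factor into $b$ shows that $\|G\cdot\xi\|_\star\leq2\|\xi\|_\star$. By \eqref{dom} and $h^{AR}\leq\nu\hat\Psi$, we conclude that $\|\widetilde\Psi^{AR}\|_\star\leq2\nu\|\Psi^{AR}\|_\star+1$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{sharma} N. Sharma, Random coding exponents galore via decoupling, arXiv:1504.07075.
\bibitem{how} M. Horodecki, J. Oppenheim and A. Winter, Quantum state merging and negative information, Commun. Math. Phys. 269, 107 (2007).
\bibitem{adhw} A. Abeyesinghe, I. Devetak, P. Hayden and A. Winter, The mother of all protocols: restructuring quantum information's family tree, Proc. R. Soc. A 465, 2537 (2009).
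\bibitem{ly} K. Li and Y. Yao, Reliability function of quantum information decoupling via the sandwiched R\'enyi divergence, arXiv:2111.06343.
\bibitem{bcy} M. Berta, H.-C. Cheng and Y. Yao, Tight any-shot quantum decoupling, arXiv:2602.17430.
\bibitem{cglq} H.-C. Cheng, L. Gao, S.-B. Li and H. Qiu, Exponential analysis for trace-distance errors in quantum information theory, arXiv:2611.34468.
\bibitem{ad} K. M. R. Audenaert and N. Datta, $\alpha$-$z$-R\'enyi relative entropies, J. Math. Phys. 56, 022202 (2015).
\bibitem{campbell} E. Campbell, Shorter gate sequences for quantum computing by mixing unitaries, Phys. Rev. A 95, 042306 (2017).
\bibitem{hastings} M. B. Hastings, Turning gate synthesis errors into incoherent errors, Quantum Inf. Comput. 17, 488 (2017).
\bibitem{akt} S. Akibue, G. Kato and S. Tani, Probabilistic state synthesis based on optimal convex approximation, npj Quantum Inf. 10, 3 (2024).
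\bibitem{picozzi} D. Picozzi, Fidelity determines the minimum error of quantum recovery, arXiv:2611.07344.
\bibitem{bcrt} M. Berta, H.-C. Cheng, R. Rubboli and M. Tomamichel, Strong converse exponent of quantum state merging, arXiv:2608.27202.
\bibitem{ht} M. Hayashi and M. Tomamichel, Correlation detection and an operational interpretation of the R\'enyi mutual information, J. Math. Phys. 57, 102201 (2016).
\bibitem{tomamichel} M. Tomamichel, \emph{Quantum Information Processing with Finite Resources}, Springer (2016).
\bibitem{abjt} A. Anshu, M. Berta, R. Jain and M. Tomamichel, Partially smoothed information measures, IEEE Trans. Inf. Theory 66, 5022 (2020).
\bibitem{hkmmw} M. Hayashi, M. Koashi, K. Matsumoto, F. Morikoshi and A. Winter, Error exponents for entanglement concentration, J. Phys. A 36, 527 (2003).
\bibitem{adj} A. Anshu, V. K. Devabathini and R. Jain, Quantum message compression with applications, arXiv:1410.3031.
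\bibitem{cghhl} H.-C. Cheng, L. Gao, C. Hirche, H.-W. Huang and P.-C. Liu, Sharp estimates of quantum covering problems via a novel trace inequality, arXiv:2507.07961.
\bibitem{hjmr} P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan, The communication complexity of correlation, IEEE Trans. Inf. Theory 56, 438 (2010).
\bibitem{hiai} F. Hiai, Equality cases in matrix norm inequalities of Golden-Thompson type, Linear Multilinear Algebra 36, 239 (1994).
\bibitem{audenaert} K. M. R. Audenaert, A note on the $p\to q$ norms of 2-positive maps, Linear Algebra Appl. 430, 1436 (2009).
\bibitem{djkr} I. Devetak, M. Junge, C. King and M. B. Ruskai, Multiplicativity of completely bounded $p$-norms implies a new additivity result, Commun. Math. Phys. 266, 37 (2006).
\bibitem{cl} E. A. Carlen and E. H. Lieb, A Minkowski type trace inequality and strong subadditivity of quantum entropy II: convexity and concavity, Lett. Math. Phys. 83, 107 (2008).
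\end{thebibliography}

\end{document}
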